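# MARGINAL SCORES AT A FIXED BUDGET: A SHORT PROOF OF THE RECOVERY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each record shows $k$ of $d$ coordinates, the joint Fisher divergence between two Gaussians can far exceed the average divergence between their observed marginals. A recent theorem determines the worst ratio up to a universal factor. We give a short, elementary proof of the whole theorem. A residual estimate for one vector yields an inequality valid for every mask distribution, and shrinking the covariances toward the identity then handles all budgets at once. No curvature integral, Schur complement or division into budget regimes is needed. The universal factor drops from $11664$ to $512$, and the bound for nearly complete records becomes exact to first order. We also shorten the proof of the companion theorem for density-ratio ANOVA models and improve its constant.

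## 1 INTRODUCTION

Marginal score matching fits a joint model through the marginals that incomplete records reveal. Givens et al. (2025, Remark 4.7) asked when its loss controls the error in the joint score. Anonymous (2026), cited below as MS, answers this for Gaussians with condition numbers at most $\kappa$. Theorem 2 of MS gives the order of the worst joint-to-marginal ratio at every budget $k$, shows that uniform masks minimize it, and shows that it approaches one for nearly complete records.

The difficulty lies in the upper bound. One random mask restricts two covariance inverses, so their errors are dependent. MS passes from finite pairs to a curvature form, controls a two-sided random projection by four operator estimates, and treats means through a Schur complement. An optimized ridge then covers missing fractions below $1/18$, and a separate theorem covers the rest.

We separate the two errors *before* averaging over the mask. Restricting the first covariance acts as a contraction, so it can be discarded from the error caused by the second. What remains are norms of submatrices of three fixed matrices, and these are averaged by counting entries. The resulting inequality retains the pair-observation probability, which is why it serves at small budgets as well as large ones.

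Section 4 states the Gaussian results. Section 5 treats the other principal result of MS, on density-ratio ANOVA models. The appendices contain complete proofs and assume nothing from MS. Table 1 compares the two Gaussian arguments.

## 2 Related work

**Recovery from marginal scores.** Givens et al. (2025) adapt the objective of Hyvärinen (2005) to missing data and examine its Gaussian form. The recovery theorems proved here are due to MS, whose proofs are the only earlier ones we know. We keep its lower-bound examples and its symmetrization argument, and reproduce them for completeness.

**Restricted linear systems.** Solving a positive-definite system on a coordinate subspace is a Galerkin approximation. Lemma 1 is a finite-dimensional form of two classical arguments from that subject: the energy estimate of Céa (1964) and the duality argument of Aubin (1967) and Nitsche (1968).

**Subsampling and regularization.** Ridge regularization arises from determinantal subsampling (Mutný et al., 2020) and from zero imputation (Ayme et al., 2023). Our shrinkage step is a rescaled version of the ridge transfer in MS (Appendix A.3). The new ingredient is inequality (6), to which it is applied.

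**Interaction models.** Like MS, we use the orthogonality of ANOVA components and their gradients (Kuo et al., 2010). Our change is a direct bound on the density difference, which replaces a perturbed Poincaré inequality.

## 3 Setup

Let $A\subseteq[d]$ be a random mask with law $\pi$, and let $B=[d]\setminus A$. For laws $P,Q$ with densities $p,q$ and coordinate marginals $P_A,Q_A$, put

$$D_{\mathrm F}(P,Q)=\int\|\nabla\log p-\nabla\log q\|^2\,dP,\qquad D^\pi_{\mathrm M}(P,Q)=\mathbb E\,D_{\mathrm F}(P_A,Q_A).$$

The symbol $\mathbb E$ averages over the mask, and an empty mask contributes zero. The Gaussian bounds depend on $\pi$ only through

$$w=\min_{i,j}\mathbb P(i,j\in A),\qquad \delta=\max_i\mathbb P(i\in B). \tag{1}$$

A union bound gives $w\ge1-2\delta$.

Vector norms are Euclidean and matrix norms are Frobenius. For a matrix $G$, the block $G_{BA}$ has rows $B$ and columns $A$. We write $G_A=G_{AA}$, and $G_{\bullet A}$ keeps all rows and the columns in $A$.

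For $P=N(\mu,S)$ and $Q=N(\nu,T)$, the score difference at $x$ is $T^{-1}(S-T)S^{-1}(x-\mu)+T^{-1}(\mu-\nu)$. Hence

$$D_{\mathrm F}(P,Q)=\|S^{-1/2}(S-T)T^{-1}\|^2+\|T^{-1}(\mu-\nu)\|^2. \tag{2}$$

Each marginal obeys the same formula with $S_A,T_A,\mu_A,\nu_A$. Let $\mathcal G_\kappa$ be the class of Gaussians with any mean and with covariance condition number at most $\kappa$.

## 4 GAUSSIAN RECOVERY: ONE ARGUMENT FOR EVERY BUDGET

**Theorem 1** (Fixed-budget recovery; MS, Theorem 2, with improved constants)**.** *Let $d\ge3$, $2\le k<d$ and $\kappa>1$. Write $C^*$ for the supremum of $D_{\mathrm F}/D^\pi_{\mathrm M}$ over distinct $P,Q\in\mathcal G_\kappa$ when $\pi$ is uniform on $k$-subsets. Set*

$$r=\frac kd,\qquad p_2=\frac{k(k-1)}{d(d-1)},\qquad \Psi=\max\left\{\frac1{p_2},\frac{[r+(1-r)\kappa]^3}{r^2}\right\}. \tag{3}$$

*Then*

$$\Psi\le C^*\le512\,\Psi, \tag{4}$$

*and no other law on $k$-subsets has a smaller supremum. If $\tau=(3\kappa-1)(1-r)<1$, then also*

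$$1+\tau\le C^*\le\frac1{1-\tau}. \tag{5}$$

*In particular, $C^*\le\{1-6\kappa(1-r)\}^{-1}$ whenever $\kappa(1-r)<1/6$.*

Thus $C^*=1+\tau+O(\tau^2)$ as $\tau\to0$, uniformly in $d,k,\kappa$.

### 4.1 HOW COVERAGE AND CONDITIONING COMBINE

Both upper bounds follow from a statement that needs neither symmetry nor a fixed mask size.

**Theorem 2** (Arbitrary masks)**.** *For every mask law and all $P,Q\in\mathcal G_\kappa$,*

$$D^\pi_{\mathrm M}(P,Q)\ge\{w-3\delta(\kappa-1)\}\,D_{\mathrm F}(P,Q), \tag{6}$$

$$D^\pi_{\mathrm M}(P,Q)\ge\frac{w}{4\{1+4\delta(\kappa-1)\}^3}\,D_{\mathrm F}(P,Q). \tag{7}$$

In (6), pair coverage supplies $w$. Restricting $S$ costs at most $\delta(\kappa-1)$, and restricting $T$ costs at most twice that. For (7), we move both covariances toward the identity until the total cost is at most $3w/4$. The divergence has degree $-3$ in the covariances when their difference is held fixed, so this move produces the cube. Appendix A gives the proofs.

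## 5 Beyond Gaussians: covered interactions

Let $\rho=\bigotimes_i\rho_i$ be a probability measure with positive $C^1$ density whose factors have Poincaré constant $C_{\mathrm P}$. Fix a family $\mathcal J$ of nonempty subsets of $[d]$ and constants $0<m<1<M$ and $L>0$. A *component* $f_J$ is a bounded $C^1$ function of $x_J$ whose $\rho_i$-integral in $x_i$ vanishes for each $i\in J$.

Let $\mathcal U$ consist of the sums $f=\sum_{J\in\mathcal J}f_J$ with $m\le1+f\le M$ and $\|\nabla f\|\le L$ everywhere. Write $\|\cdot\|_2$ for the $L_2(\rho)$ norm, and put

$$P_f=(1+f)\rho,\quad w_J=\mathbb P(J\subseteq A),\quad w_*=\min_{J\in\mathcal J}w_J,\quad R=\frac Mm,\quad\gamma=\frac{L\sqrt{C_{\mathrm P}}}m.$$

**Theorem 3** (Interaction coverage; MS, Theorem 3, with an improved constant)**.** *If $w_*>0$, then all $f,g\in\mathcal U$ satisfy*

$$D_{\mathrm F}(P_f,P_g)\le\frac R{w_*}\min\left\{1+2\gamma\sqrt R,\ (1+\gamma)(1+\gamma\sqrt R)\right\}^2D^\pi_{\mathrm M}(P_f,P_g). \tag{8}$$

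*The order $L^2/w_*$ for large $L$ is attained with $d=2$ and singleton interactions. For $h\in\mathcal U$, as $t\to0$,*

$$\frac{D_{\mathrm F}(P_0,P_{th})}{t^2}\to\sum_J\|\nabla h_J\|_2^2,\qquad\frac{D^\pi_{\mathrm M}(P_0,P_{th})}{t^2}\to\sum_Jw_J\|\nabla h_J\|_2^2. \tag{9}$$

*For a single component and small $|t|$, we have $D^\pi_{\mathrm M}(P_0,P_{th_J})=w_JD_{\mathrm F}(P_0,P_{th_J})$. The best local constant at $P_0$ is therefore $1/w_*$, and no finite constant exists if $w_*=0$.*

MS has $1+\gamma(\sqrt R+R)$ where (8) has $1+2\gamma\sqrt R$. Appendix B gives the proof.

## 6 Conclusion

The upper bounds in the fixed-budget law follow from a residual estimate for one vector, entry counting and one shrinkage step. The argument applies to any mask law and identifies the first-order cost of missing coordinates. It does not determine $C^*$ exactly, and we have not optimized the factor $512$.

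### AI use statement

An AI system developed and wrote these proofs. They have not been machine-checked.

### Reproducibility statement

No step relies on numerical computation. Appendix A uses only linear algebra. Appendix B also uses tensorization of the Poincaré inequality, which is stated there.

## References

Anonymous. Marginal scores under structured missingness: Coverage and joint recovery. Manuscript under review for ICLR 2027, 2026.

Jean-Pierre Aubin. Behavior of the error of the approximate solutions of boundary value problems for linear elliptic operators by Galerkin's and finite difference methods. *Annali della Scuola Normale Superiore di Pisa*, 21:599–637, 1967.

Alexis Ayme, Claire Boyer, Aymeric Dieuleveut, and Erwan Scornet. Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585, 2023.

Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

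Jean Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2):345–444, 1964.

Josh Givens, Song Liu, and Henry W. J. Reeve. Score matching with missing data. In *International Conference on Machine Learning*, PMLR 267, pp. 19523–19561, 2025.

Aapo Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

Frances Y. Kuo, Ian H. Sloan, Grzegorz W. Wasilkowski, and Henryk Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation*, 79(270):953–966, 2010.

Mojmír Mutný, Michał Dereziński, and Andreas Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *International Conference on Artificial Intelligence and Statistics*, 2020. arXiv:1910.11561.

Joachim Nitsche. Ein Kriterium für die Quasi-Optimalität des Ritzschen Verfahrens. *Numerische Mathematik*, 11:346–348, 1968.

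## GUIDE TO THE APPENDIX

Appendices A.1 and A.2 prove Theorem 2, and Appendix A.3 deduces Theorem 1. Appendix B is independent of them.

Table 1: The Gaussian upper bound in MS and here.

| **Task** | **MS** | **Here** |
|---|---|---|
| Finite pairs | Bregman integral over a convex covariance class | Formula (2), used directly |
| Dependent errors | Four operator estimates and a mixed term | Lemma 1, applied to rows and columns |
| Means | Schur complement and rank-one curvature | A special case of the matrix inequality |
| All budgets | Optimized ridge, a second theorem and a case split | One shrinkage |

## A GAUSSIAN PROOFS

### A.1 One vector and one mask

**Lemma 1** (Residual estimate)**.** *Let $0\prec C\preceq I$, $x\in\mathbb R^d$ and $A\subseteq[d]$. Then*

$$x^\top Cx-\|x_B\|^2\le\|C_A^{-1/2}(Cx)_A\|^2\le x^\top Cx, \tag{10}$$

$$\|C_A^{-1}(Cx)_A\|^2\ge\|x_A\|^2-2\|x_B\|\,\|(C^{-1}x-x)_B\|. \tag{11}$$

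*Proof.* Let $y$ equal $C_A^{-1}(Cx)_A$ on $A$ and zero on $B$. The residual $\xi=C(x-y)$ vanishes on $A$, so $y^\top\xi=0$ and

$$\|\xi\|^2\le\xi^\top C^{-1}\xi=x^\top\xi\le\|x_B\|\,\|\xi\|.$$

Thus $\|\xi\|\le\|x_B\|$ and $0\le x^\top\xi\le\|x_B\|^2$. This is (10), because $x^\top\xi=x^\top Cx-\|C_A^{-1/2}(Cx)_A\|^2$. Next, $y=x-C^{-1}\xi$ gives

$$x^\top y=\|x\|^2-x^\top\xi-(C^{-1}x-x)^\top\xi\ge\|x_A\|^2-\|x_B\|\,\|(C^{-1}x-x)_B\|.$$

Substituting into $\|y_A\|^2\ge2x_A^\top y_A-\|x_A\|^2$ proves (11). □

### A.2 Proof of Theorem 2

For an **arbitrary** real $d\times d$ matrix $H$, define

$$F_A=\|S_A^{-1/2}H_AT_A^{-1}\|^2,\qquad F=F_{[d]}.$$

It suffices to prove $\mathbb EF_A\ge cF$ for all $H$ and all $S,T$ with condition numbers at most $\kappa$, where $c$ is the coefficient in (6) or (7). Indeed, $H=S-T$ gives the covariance term of (2). For the mean term, take $S=I$ and $H=e_1v^\top$ with $v=\mu-\nu$. Then $F=\|T^{-1}v\|^2$ and $F_A\le\|T_A^{-1}v_A\|^2$.

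With $H$ fixed, rescaling $S$ or $T$ multiplies every $F_A$ by the same number. We may therefore assume $\kappa^{-1}I\preceq S,T\preceq I$.

**A fixed mask.** Introduce three matrices that do not depend on $A$:

$$Y=S^{-1/2}HT^{-1},\qquad Z=S^{-1/2}Y,\qquad W=Y(T^{-1}-I).$$

Note that $F=\|Y\|^2$. Let $U$ be the matrix of the map $z\mapsto S_A^{-1/2}(S^{1/2}z)_A$. Inequality (10), with $C=S$ and $x=S^{-1/2}z$, reads

$$\|z\|^2-\|(S^{-1/2}z)_B\|^2\le\|Uz\|^2\le\|z\|^2. \tag{12}$$

Since $H=S^{1/2}YT$, we have $F_A=\|(UYT)_{\bullet A}T_A^{-1}\|^2$. Apply (11) with $C=T$ to each row of $UY$, and sum using Cauchy–Schwarz. Then apply (12) to each column:

$$\begin{aligned}F_A&\ge\|UY_{\bullet A}\|^2-2\|UY_{\bullet B}\|\,\|UW_{\bullet B}\|\\&\ge\|Y_{\bullet A}\|^2-\|Z_{BA}\|^2-2\|Y_{\bullet B}\|\,\|W_{\bullet B}\|.\end{aligned} \tag{13}$$

**Averaging.** Each column index lies in $B$ with probability at most $\delta$. By Cauchy–Schwarz,

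$$\mathbb E\,\|Y_{\bullet B}\|\,\|W_{\bullet B}\|\le\delta\|Y\|\,\|W\|\le\delta(\kappa-1)F.$$

For the other two terms of (13), put $q_j=\max_i\mathbb P(i\in B,\ j\in A)\le\delta$. Then $\mathbb P(j\in A)\ge w+q_j$ and $\|Z_{\bullet j}\|^2\le\kappa\|Y_{\bullet j}\|^2$, so

$$\mathbb E\left\{\|Y_{\bullet A}\|^2-\|Z_{BA}\|^2\right\}\ge\sum_j(w+q_j-\kappa q_j)\|Y_{\bullet j}\|^2\ge\{w-\delta(\kappa-1)\}F.$$

Together these give

$$\mathbb EF_A\ge\{w-3\delta(\kappa-1)\}F, \tag{14}$$

which proves (6).

**Shrinkage.** Inequality (7) is trivial if $w=0$ or $\delta=0$. Otherwise put $\theta=4\delta/(w+4\delta)$, which is at most $4\delta$ because $w\ge1-2\delta$. Keeping $H$ fixed, define $F_A'$ and $F'$ using

$$S'=(1-\theta)S+\theta I,\qquad T'=(1-\theta)T+\theta I.$$

Their spectra lie in $[\theta,1]$. Hence (14), with $1/\theta$ in place of $\kappa$, gives $\mathbb EF'_A\ge wF'/4$.

Let $s_i,t_j\in[1/\kappa,1]$ be the eigenvalues of $S_A,T_A$. Then $F_A=\sum_{i,j}h_{ij}^2/(s_it_j^2)$, where $h_{ij}$ are the entries of $H_A$ in the two eigenbases. Shrinkage preserves these bases and multiplies each eigenvalue by a number between $1$ and $\alpha=1+\theta(\kappa-1)$. So $\alpha^{-3}F_A\le F_A'\le F_A$ for every $A$, including $[d]$, and

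$$\mathbb EF_A\ge\mathbb EF'_A\ge\frac w4F'\ge\frac w{4\alpha^3}F.$$

Since $\theta\le4\delta$, this proves (7). □

### A.3 Proof of Theorem 1

**Upper bounds.** Uniform $k$-masks have $\delta=1-r$ and $w=p_2\ge r^2/2$, the inequality because $k\ge2$. Also $1+\delta(\kappa-1)=r+(1-r)\kappa$. Thus (7) gives

$$C^*\le\frac8{r^2}\cdot4^3[r+(1-r)\kappa]^3\le512\,\Psi.$$

The coefficient in (6) is at least $1-2\delta-3\delta(\kappa-1)=1-\tau$, which gives the upper bound in (5). The last assertion of the theorem follows from $\tau<6\kappa(1-r)$.

**Lower bounds (examples from MS).** Both examples are centered and belong to $\mathcal G_\kappa$ for small $\epsilon>0$.

First take $S=I$ and $T=I+\epsilon(e_1e_2^\top+e_2e_1^\top)$. A mask containing $\{1,2\}$ retains the entire divergence, and any other mask retains none. The ratio is $1/p_2$.

Next take $u=d^{-1/2}\mathbf 1$, $S=\kappa I-(\kappa-1)uu^\top$ and $T=S+\epsilon uu^\top$. Every $k$-mask has $\|u_A\|^2=r$. So $u_A$ is an eigenvector of $S_A$ and $T_A$, with eigenvalues $s=r+(1-r)\kappa$ and $s+\epsilon r$. By (2),

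$$D_{\mathrm F}=\frac{\epsilon^2}{(1+\epsilon)^2},\qquad D^\pi_{\mathrm M}=\frac{\epsilon^2r^2}{s(s+\epsilon r)^2}.$$

The ratio tends to $s^3/r^2$ as $\epsilon\downarrow0$, so $C^*\ge\Psi$. Moreover, $s^3/r^2\ge\{1+3\delta(\kappa-1)\}(1+2\delta)\ge1+\tau$, which completes (5).

**Optimal design (argument from MS).** Suppose a law $\pi$ on $k$-subsets satisfies $D_{\mathrm F}\le KD^\pi_{\mathrm M}$ throughout $\mathcal G_\kappa$. Coordinate permutations preserve $\mathcal G_\kappa$ and $D_{\mathrm F}$, so every permuted copy of $\pi$ satisfies the same inequality. These copies average to the uniform law, and $D^\pi_{\mathrm M}$ is linear in $\pi$. Hence $C^*\le K$. □

## B Interaction coverage: proof and sharpness

We prove Theorem 3. Poincaré inequalities tensorize (Bakry et al., 2014, Section 4.3): if each factor satisfies $\operatorname{Var}(\phi)\le C_{\mathrm P}\int\|\nabla\phi\|^2$, then so does every product of the factors.

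**One pair of densities.** Put $a=1+f$, $b=1+g$, $h=a-b$, $\ell=\log(a/b)$ and $D=D_{\mathrm F}(P_f,P_g)=\int a\|\nabla\ell\|^2d\rho$. The mean value theorem gives $h^2\le Mh\ell$. Since $h$ is centered,

$$\|h\|_2^2\le M\operatorname{Cov}_\rho(h,\ell)\le M\|h\|_2\sqrt{C_{\mathrm P}D/m}.$$

We also have

$$a\nabla\ell=\nabla h-h\nabla b/b,\qquad \|\nabla b/b\|\le L/m,\qquad mD\le\|a\nabla\ell\|_2^2\le MD. \tag{15}$$

These two displays give, in turn,

$$\frac Lm\|h\|_2\le\gamma\sqrt R\,\sqrt{MD},\qquad\|\nabla h\|_2\le(1+\gamma\sqrt R)\sqrt{MD}. \tag{16}$$

**Averaging.** Integrating out the coordinates outside $A$ sends $h$ to $h^A=\sum_{J\subseteq A}h_J$. By inclusion–exclusion, each component is a signed sum of such integrals. It therefore has bounded gradient, and we may differentiate under the integral sign.

Distinct components $h_J,h_{J'}$ are orthogonal, and so are their derivatives in any shared coordinate: integrate first over a coordinate belonging to just one of $J,J'$. Hence

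$$\mathbb E\|\nabla h^A\|_2^2=\sum_Jw_J\|\nabla h_J\|_2^2\ge w_*\|\nabla h\|_2^2,\qquad\mathbb E\|h^A\|_2^2\ge w_*\|h\|_2^2. \tag{17}$$

The marginal density ratios $1+f^A$ and $1+g^A$ obey the same bounds $m,M,L$, so (16) applies to them. Squaring and averaging, and then using (17), shows that (16) holds for $h$ with $D^\pi_{\mathrm M}/w_*$ in place of $D$. By (15),

$$\sqrt{mD}\le\|\nabla h\|_2+\frac Lm\|h\|_2\le(1+2\gamma\sqrt R)\sqrt{MD^\pi_{\mathrm M}/w_*}.$$

The Poincaré inequality also bounds the middle expression by $(1+\gamma)\|\nabla h\|_2$. This proves both bounds in (8).

**Local identities.** We have $D_{\mathrm F}(P_0,P_{th})=t^2\|\nabla h/(1+th)\|_2^2$, and likewise for each marginal. Bounded convergence and orthogonality give (9).

For a single component, $h^A$ equals $h$ when $J\subseteq A$ and is zero otherwise. This gives the exact factor $w_J$. Every $J\in\mathcal J$ has a nonzero component in $\mathcal U$, namely a small multiple of $\prod_{i\in J}(\tanh x_i-\int\tanh\,d\rho_i)$. Choosing $J$ with $w_J=w_*$ proves the claims about the local constant.

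**The quadratic cost (example from MS).** Let $\rho=N(0,I_2)$, $m=1/2$, $M=3/2$ and $L\ge1$. Observe only $x_1$ with probability $w_*\in(0,1/2]$, and only $x_2$ otherwise. The functions

$$g=\tfrac14\sin(2Lx_2),\qquad f=g+\tfrac14\sin x_1$$

belong to $\mathcal U$ for $\mathcal J=\{\{1\},\{2\}\}$. Only the first marginals differ, so

$$D^\pi_{\mathrm M}=\frac{w_*}{16}\int\frac{\cos^2x_1}{1+\frac14\sin x_1}\,d\rho\le\frac{w_*}{12}.$$

By (15), $a\,\partial_2\ell=-L\sin x_1\cos(2Lx_2)/(8b)$. Now $ab^2\le27/8$, $\int\sin^2x_1\,d\rho=(1-e^{-2})/2\ge1/3$ and $\int\cos^2(2Lx_2)\,d\rho\ge1/2$. Therefore

$$D_{\mathrm F}\ge\frac{L^2}{64}\cdot\frac8{27}\cdot\frac16,\qquad\frac{D_{\mathrm F}}{D^\pi_{\mathrm M}}\ge\frac{L^2}{108\,w_*}.$$

This completes the proof of Theorem 3. □
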